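\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\Id}{Id}
\newcommand{\p}{\partial}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The semi-smooth Newton method for projection equations: an exact convergence criterion and a wider range for symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the global convergence of the semi-smooth Newton method, without line search, for the equation $P_\K(x)+Tx=b$. Armijo, Bello-Cruz and Haeser proved convergence for every closed and convex cone $\K$ if $\|T^{-1}\|<1/2$, or if $T$ is positive definite and $\|T^{-1}\|<1$. We first replace these hypotheses by one that is necessary and sufficient: in dimension at least four, the method converges for all cones, right-hand sides and starting points if and only if $\|(2T+\Id)^{-1}\|\le 1/3$. We then show that for every symmetric cone, including the semidefinite cone and products of Lorentz cones, the weaker condition $\|(2T+\Id)^{-1}\|<\sqrt2-1$ suffices, with a linear rate independent of the dimension. The proof rests on a sharp trapezoid inequality for the generalized Jacobians of the projection. Both results are applied to quadratic conic programming.
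\end{abstract}

\section{Introduction}

Consider the projection equation
\begin{equation}\label{eq:main}
P_\K(x)+Tx=b.
\end{equation}
Here $\X$ is a finite dimensional real inner product space, $P_\K$ is the projection onto a nonempty, closed and convex cone $\K\subseteq\X$, the operator $T\colon\X\to\X$ is linear, and $b\in\X$. The nonnegative orthant is treated in \cite{Barrios,ABH23}, the Lorentz cone in \cite{BFNP}, and arbitrary cones in \cite{ABH}. One reason for the interest in \eqref{eq:main} is that, with $T=(Q-\Id)^{-1}$ and $b=-Tq$, it expresses the optimality conditions of the quadratic conic program
\begin{equation}\label{eq:qp}
\min\ \tfrac12\ip{x}{Qx}+\ip{q}{x}\quad\text{s.t.}\quad x\in\K .
\end{equation}

The \emph{semi-smooth Newton method} for \eqref{eq:main} takes the form
\begin{equation}\label{eq:newton}
(V_k+T)x^{k+1}=b,\qquad V_k\in\p_CP_\K(x^k),\qquad k\in\N,
\end{equation}
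where $\p_C$ denotes Clarke's generalized Jacobian. The main results of Armijo, Bello-Cruz and Haeser \cite[Theorems 3.2 and 3.3]{ABH} give Q-linear convergence of \eqref{eq:newton} from any $x^0$ when $\|T^{-1}\|<1/2$, and when $T$ is positive definite with $\|T^{-1}\|<1$. The same two constants had been obtained for the Lorentz cone in \cite{BFNP}. The later paper \cite{ABH26} deals with nonlinear conic problems, for which it uses a line search and studies local convergence.

For the orthant, \eqref{eq:main} is the absolute value equation $Ax+|x|=2b$ with $A=2T+\Id$. Mangasarian \cite{Man} proved global convergence for $\|A^{-1}\|<1/4$, and the bound was raised to $1/3$ in \cite{GBRS,BFP}. See \cite{HHZ} for second order cones, and \cite{LRRS} for conditions that rely on the signs of individual coordinates. For the Lorentz and semidefinite cones we know of no earlier bound on $\|A^{-1}\|$ larger than $1/3$.

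Writing $\sigma=\|(2T+\Id)^{-1}\|$, we prove two results.
\begin{itemize}
\item \emph{Arbitrary cones} (Theorem \ref{thm:iff}). Let $\dim\X\ge4$ and fix $T$. The method converges for all $\K$, $b$ and $x^0$ if and only if $\sigma\le1/3$. This condition contains both hypotheses of \cite{ABH}. Sufficiency of $\sigma<1/3$ follows from the argument of \cite{GBRS,BFP}. The new parts are the case $\sigma=1/3$ and the necessity for each individual $T$.
\item \emph{Symmetric cones} (Theorem \ref{thm:sym}). If $\K$ is symmetric, the same iteration converges globally whenever $\sigma<\sqrt2-1\approx0.414$. This class contains all three cones singled out in \cite{ABH}. For $\sigma>1/3$ a Newton step may increase the error, so the contraction argument of the works above is replaced by a Lyapunov function.
\end{itemize}
Table \ref{tab} lists the resulting conditions on $\|T^{-1}\|$. Its last two rows refer to Newton's method for an equivalent, rescaled projection equation.

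\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Cone & Result & Arbitrary $T$ & Positive definite $T$\\
\midrule
arbitrary & \cite{ABH} & $<1/2$ & $<1$\\
arbitrary & Corollary \ref{cor:T} (optimal) & $\le1/2$ & $\le1$\\
symmetric & Corollary \ref{cor:T} & $<2-\sqrt2$ & $<\sqrt2$\\
\midrule
arbitrary & Section \ref{sec:qp} (rescaled) & $\le3/5$ & $\le3$\\
symmetric & Section \ref{sec:qp} (rescaled) & $<1/\sqrt2$ & $<2+2\sqrt2$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\|T^{-1}\|$ that ensure global convergence.}\label{tab}
\end{table}

After the preliminaries below, Section \ref{sec:proj} proves the trapezoid inequality and constructs the cones on which the method cycles. Section \ref{sec:newton} contains the convergence theorems, and Section \ref{sec:qp} applies them to problem \eqref{eq:qp}. Section \ref{sec:end} records what is left open.

\subsection{Notations and preliminaries}

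We write $\N=\{0,1,\dots\}$, and $\K^*=\{y\mid\ip{y}{x}\ge0\ \forall x\in\K\}$ for the dual cone. Operator norms are induced by the inner product, and positive (semi)definite operators are understood to be self-adjoint. For a Lipschitz mapping $F$, the set $\p_CF(x)$ is the convex hull of all limits of Jacobians $F'(x_j)$ along points of differentiability $x_j\to x$. All our convergence statements hold for every choice of $V_k$ in \eqref{eq:newton}.

Moreau's decomposition says that each $x\in\X$ can be written in exactly one way as $x=u-v$ with $u\in\K$, $v\in\K^*$ and $\ip uv=0$, and that $u=P_\K(x)$. We also need the following three known results.

\begin{theorem}[{\cite[Theorem 2.1]{ABH}}]\label{thm:V}
Let $\K$ be a closed and convex cone. Every $V\in\p_CP_\K(x)$ is self-adjoint, has its eigenvalues in $[0,1]$, and satisfies $Vx=P_\K(x)$.
\end{theorem}

The cone $\K$ is \emph{symmetric} if $\K^*=\K$ and its linear automorphisms act transitively on its interior. Orthants, Lorentz cones, the cones of real and complex positive semidefinite matrices, and their Cartesian products are symmetric.

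\begin{theorem}[{\cite[Theorems III.3.1 and III.1.1, Proposition III.1.3]{FK}}]\label{thm:jordan}
If $\K$ is symmetric, then $\X$ has a commutative bilinear product $\circ$ with a unit $\mathbf 1$ such that:
\begin{itemize}
\item[{\bf(i)}] $\K=\{x\circ x\mid x\in\X\}$ and $\ip{x\circ y}{z}=\ip{y}{x\circ z}$ for all $x,y,z\in\X$.
\item[{\bf(ii)}] Every $x$ has a decomposition $x=\sum_i\lambda_ic_i$ with $\lambda_i\in\R$, $\sum_ic_i=\mathbf 1$, $c_i\circ c_i=c_i$, and $c_i\circ c_j=0$ for $i\ne j$.
\item[{\bf(iii)}] If $c\circ c=c$, then the eigenvalues of $y\mapsto c\circ y$ belong to $\{0,\frac12,1\}$.
\end{itemize}
\end{theorem}

For the semidefinite cone, $X\circ Y=\frac12(XY+YX)$ and item (ii) is the usual spectral decomposition.

\begin{theorem}[{Strong semi-smoothness \cite[Proposition 3.3]{SS08}}]\label{thm:ss}
If $\K$ is symmetric and $\overline x\in\X$, then $P_\K(x)-P_\K(\overline x)-V(x-\overline x)=O(\|x-\overline x\|^2)$ as $x\to\overline x$, uniformly over $V\in\p_CP_\K(x)$.
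\end{theorem}

\section{On the reflection in a closed and convex cone}\label{sec:proj}

It is convenient to work with the reflection
\[
R(x)=2P_\K(x)-x .
\]
Its generalized Jacobians are the operators $D=2V-\Id$ with $V\in\p_CP_\K(x)$. We start with the properties shared by all cones.

\begin{lemma}\label{lem:R}
The mapping $R$ is non-expansive and $\|R(x)\|=\|x\|$. Every $D\in\p_CR(x)$ is self-adjoint and satisfies
\[
\|D\|\le1,\qquad Dx=R(x),\qquad DR(x)=x .
\]
\end{lemma}

\begin{proof}
Let $x=u-v$ and $y=u'-v'$ be Moreau decompositions. Then $R(x)=u+v$, so $\|R(x)\|=\|x\|$ and
\[
\|x-y\|^2-\|R(x)-R(y)\|^2=4\ip{u}{v'}+4\ip{u'}{v}\ge0 .
\]
Theorem \ref{thm:V} gives $D=D^*$, $\|D\|\le1$ and $Dx=R(x)$. The operator $\Id-D^2$ is positive semidefinite and $\ip{(\Id-D^2)x}{x}=\|x\|^2-\|R(x)\|^2=0$. Hence $x=D^2x=DR(x)$.
\end{proof}

Lemma \ref{lem:R} bounds the left-hand side of \eqref{eq:trap} below by $2\|y-x\|$. For symmetric cones this bound can be halved. The proof borrows two devices: differentiating the identity $|x|^2=x^2$, as in \cite{SS02}, and pairing a product with the sign of one of its factors, as in the proof of the Powers--St{\o}rmer inequality \cite{PS}.

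\begin{theorem}[Trapezoid inequality]\label{thm:trap}
Let $\K$ be symmetric. For all $x,y\in\X$, $D_x\in\p_CR(x)$ and $D_y\in\p_CR(y)$,
\begin{equation}\label{eq:trap}
\Big\|R(y)-R(x)-\tfrac12(D_x+D_y)(y-x)\Big\|\le\|y-x\| .
\end{equation}
\end{theorem}

\begin{proof}
We first describe $R$. Let $z=\sum_i\lambda_ic_i$ be any element, decomposed as in Theorem \ref{thm:jordan}. The $c_i$ belong to $\K=\K^*$, and $\ip{c_i}{c_j}=\ip{c_i}{c_i\circ c_j}=0$ for $i\ne j$. Moreau's decomposition therefore gives $R(z)=\sum_i|\lambda_i|c_i$. In particular,
\begin{equation}\label{eq:abs}
R(z)\circ R(z)=z\circ z,\qquad R(z)\in\K,\qquad R(z)\pm z\in\K .
\end{equation}
Put $s(z)=2\sum_{\lambda_i>0}c_i-\mathbf 1$. By items (i) and (iii) of Theorem \ref{thm:jordan}, multiplication by $s(z)$ is self-adjoint with eigenvalues in $\{-1,0,1\}$. Thus
\begin{equation}\label{eq:sign}
s(z)\circ z=R(z),\qquad \|s(z)\circ v\|\le\|v\|\quad\text{for all }v\in\X .
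\end{equation}
Differentiating the identity in \eqref{eq:abs} gives $R(z)\circ(R'(z)v)=z\circ v$ wherever $R'(z)$ exists. This relation passes to limits and to convex combinations, so
\begin{equation}\label{eq:diff}
R(z)\circ(Dv)=z\circ v\quad\text{for all }z,v\in\X,\ D\in\p_CR(z).
\end{equation}

Now set
\[
d=y-x,\quad g=D_xd,\quad h=D_yd,\quad \delta=R(y)-R(x),\quad m=R(y)+R(x),
\]
and let $z=2\delta-g-h$. We have to show that $\|z\|\le2\|d\|$. By \eqref{eq:diff} and \eqref{eq:abs},
\[
R(x)\circ g+R(y)\circ h=(x+y)\circ d=y\circ y-x\circ x=m\circ\delta .
\]
Substituting $R(x)=\frac12(m-\delta)$ and $R(y)=\frac12(m+\delta)$, we obtain
\begin{equation}\label{eq:key}
m\circ z=\delta\circ(h-g).
\end{equation}
Since $\K$ is self-dual, the inclusions in \eqref{eq:abs} give
\[
\ip{m}{R(z)}-\ip{\delta}{z}=\ip{R(x)}{R(z)+z}+\ip{R(y)}{R(z)-z}\ge0 .
\]
Together with \eqref{eq:sign} and \eqref{eq:key}, this yields
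\[
\ip{\delta}{z}\le\ip{m}{z\circ s(z)}=\ip{m\circ z}{s(z)}=\ip{h-g}{\delta\circ s(z)}\le\|h-g\|\,\|\delta\| .
\]
Hence $4\ip\delta z-4\|\delta\|^2\le\|h-g\|^2$. Expanding $\|g+h\|^2=\|2\delta-z\|^2$, we conclude that
\begin{align*}
\|z\|^2&=\|g+h\|^2+4\ip\delta z-4\|\delta\|^2\\
&\le\|g+h\|^2+\|h-g\|^2=2\|g\|^2+2\|h\|^2\le4\|d\|^2 .\qedhere
\end{align*}
\end{proof}

Inequality \eqref{eq:trap} is sharp for every symmetric cone: equality holds for $x=0$, $D_x=-\Id$ and $y$ in the interior of $\K$. General cones are much less rigid, as the last result of this section shows.

\begin{lemma}\label{lem:wedge}
Let $u,v\in\X$ satisfy $\|v\|<3\|u\|$. Assume that $\dim\X\ge4$, or that $\dim\X\ge2$ and $v$ is a multiple of $u$. Then there are a polyhedral cone $\K$ and points $x^+,x^-$ such that $R$ coincides with a linear operator $D^\pm$ near $x^\pm$, and
\begin{equation}\label{eq:wedge}
x^+-x^-=u,\qquad D^+x^--D^-x^+=v .
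\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\X$ is a plane, identified with $\mathbb C$, and that $v=\mu u$ with $0\le\mu<3$. For $0<\phi<\psi<\pi/2$, take
\[
\K=\{t\,\mathrm e^{\mathrm i\alpha}\mid t\ge0,\ |\alpha|\le\phi\},\qquad x^\pm=\mathrm e^{\pm\mathrm i\psi}.
\]
Near $x^\pm$, the mapping $P_\K$ is the orthogonal projection onto the line $\R\,\mathrm e^{\pm\mathrm i\phi}$. Thus $D^\pm z=\mathrm e^{\pm2\mathrm i\phi}\,\overline z$, with the bar denoting complex conjugation, and
\[
x^+-x^-=2\mathrm i\sin\psi,\qquad D^+x^--D^-x^+=2\mathrm i\sin(2\phi+\psi).
\]
The ratio $\sin(2\phi+\psi)/\sin\psi$ is continuous on the triangle $0<\phi<\psi<\pi/2$, so its range is an interval. It tends to $3-4\sin^2\psi$ as $\phi\uparrow\psi$, so the range contains $(-1,3)$. Choose the angles so that the ratio is $\mu$. Rotating the whole configuration and rescaling $x^\pm$ gives \eqref{eq:wedge}.

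Replacing $\K$ by its polar cone $-\K^*$ changes $R$ into $-R$. This settles the planar case with $-3<\mu<0$.

In general we write $u=\sum_ju_j$ and $v=\sum_j\mu_ju_j$, where the $u_j$ are nonzero and orthogonal and $|\mu_j|<3$. If $v$ is a multiple of $u$, one term is enough. Otherwise we use two terms, namely
\[
\mu_1=-\mu_2=\frac{\|v\|}{\|u\|},\qquad u_j=\frac12\Big(u+\frac{v}{\mu_j}\Big),\quad j=1,2 .
\]
The assumption on the dimension provides mutually orthogonal planes $\X_j\ni u_j$. Apply the planar construction to $(u_j,\mu_ju_j)$ in $\X_j$, and let $\K$ and $x^\pm$ be the sums of the resulting cones and points. The mapping $R$ acts separately on each $\X_j$ and as $-\Id$ on the orthogonal complement of their sum, so the lemma follows.
\end{proof}

\section{Global convergence of the semi-smooth Newton method}\label{sec:newton}

With $A=2T+\Id$ and $D_k=2V_k-\Id$, equation \eqref{eq:main} reads $Ax+R(x)=2b$ and iteration \eqref{eq:newton} reads $(A+D_k)x^{k+1}=2b$. If $A$ is invertible, we put $S=A^{-1}$ and $c=2Sb$. The equation then becomes
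\begin{equation}\label{eq:normal}
x+SR(x)=c,
\end{equation}
and the Newton sequence is given by
\begin{equation}\label{eq:newtonS}
(\Id+SD_k)x^{k+1}=c,\qquad D_k\in\p_CR(x^k),\qquad k\in\N .
\end{equation}
With Section \ref{sec:qp} in mind, we allow $S$ in \eqref{eq:normal} to be any linear operator, possibly singular. Throughout, $\sigma=\|S\|$ and
\[
d^k=x^{k+1}-x^k,\qquad g^k=D_kd^k .
\]
Since $D_kx^k=R(x^k)$, iteration \eqref{eq:newtonS} can also be written as
\begin{equation}\label{eq:step}
x^{k+1}+S\big(R(x^k)+g^k\big)=c .
\end{equation}
The first statement carries the estimate of \cite{GBRS,BFP} over to general cones.

\begin{proposition}[Existence, uniqueness and one-step estimate]\label{prop:basic}
If $\sigma<1$, then \eqref{eq:normal} has a unique solution $\overline x$, iteration \eqref{eq:newtonS} is well defined for every $x^0$, and
\begin{equation}\label{eq:onestep}
\|x^{k+1}-\overline x\|\le\frac{2\sigma}{1-\sigma}\|x^k-\overline x\|,\qquad k\in\N .
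\end{equation}
\end{proposition}

\begin{proof}
The mapping $x\mapsto c-SR(x)$ is a contraction, and $\|SD_k\|<1$. This proves the first two claims. Let $e^k=x^k-\overline x$ and $a^k=R(x^k)-R(\overline x)$. Subtracting \eqref{eq:normal} at $\overline x$ from \eqref{eq:step} gives
\begin{equation}\label{eq:error}
e^{k+1}=-S(a^k+g^k).
\end{equation}
As $\|a^k\|\le\|e^k\|$ and $\|g^k\|\le\|e^k\|+\|e^{k+1}\|$, inequality \eqref{eq:onestep} follows.
\end{proof}

We keep the notation $e^k$ and $a^k$ below. At $\sigma=1/3$ the factor in \eqref{eq:onestep} equals one, but the method still converges.

\begin{theorem}[Sufficient condition for arbitrary cones]\label{thm:third}
If $\sigma\le1/3$, then the sequence \eqref{eq:newtonS} converges to $\overline x$ for every $x^0$. The convergence is Q-linear if $\sigma<1/3$.
\end{theorem}

\begin{proof}
The last claim is \eqref{eq:onestep}. That inequality also shows that $\|e^k\|$ is nonincreasing when $\sigma\le1/3$, so $\{x^k\}$ and $\{R(x^k)\}$ are bounded. By \eqref{eq:error} and $\|D_k\|\le1$,
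\begin{align*}
9\|e^{k+1}\|^2&\le\|a^k+g^k\|^2=3\|a^k\|^2+\tfrac32\|g^k\|^2-\tfrac12\|2a^k-g^k\|^2,\\
\|g^k\|^2&\le\|e^{k+1}-e^k\|^2=2\|e^k\|^2+2\|e^{k+1}\|^2-\|e^k+e^{k+1}\|^2 .
\end{align*}
Combining the two lines,
\[
\tfrac12\|2a^k-g^k\|^2+\tfrac32\|e^k+e^{k+1}\|^2+3\big(\|e^k\|^2-\|a^k\|^2\big)\le6\big(\|e^k\|^2-\|e^{k+1}\|^2\big).
\]
The right-hand side tends to zero, and hence so do the three nonnegative terms on the left. Since $D_k$ is self-adjoint and $D_kR(x^k)=x^k$,
\[
\ip{R(x^k)}{g^k}=\ip{x^k}{e^{k+1}-e^k}=-2\ip{x^k}{e^k}+o(1).
\]
Next, $\|R(x^k)-a^k\|=\|\overline x\|=\|x^k-e^k\|$ and $\|R(x^k)\|=\|x^k\|$, so
\[
\ip{R(x^k)}{2a^k}=2\ip{x^k}{e^k}+\|a^k\|^2-\|e^k\|^2=2\ip{x^k}{e^k}+o(1).
\]
Because $2a^k-g^k\to0$, these two relations force $\ip{x^k}{e^k}\to0$. Therefore
\[
\|e^k\|^2+\|e^{k+1}\|^2=\ip{x^k}{e^k}+\ip{x^{k+1}}{e^{k+1}}-\ip{\overline x}{e^k+e^{k+1}}\to0 .\qedhere
\]
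\end{proof}

We now show that no other operator $T$ works for all cones.

\begin{theorem}[Necessary and sufficient condition for arbitrary cones]\label{thm:iff}
Let $T\colon\X\to\X$ be linear. Assume that $\dim\X\ge4$, or that $\dim\X\ge2$ and $T$ is self-adjoint. The following are equivalent:
\begin{itemize}
\item[{\bf(i)}] For every closed and convex cone $\K$ and every $b\in\X$, each sequence satisfying \eqref{eq:newton} converges.
\item[{\bf(ii)}] The operator $2T+\Id$ is invertible and $\|(2T+\Id)^{-1}\|\le1/3$.
\end{itemize}
Moreover, if $1/3<\|(2T+\Id)^{-1}\|<1$, then there are a polyhedral cone $\K$ and a vector $b$ for which the method enters a cycle of length two from a nonempty open set of starting points.
\end{theorem}

\begin{proof}
Theorem \ref{thm:third} shows that (ii) implies (i). If (ii) fails, there is $u$ with $\|Au\|<3\|u\|$, and $u$ can be taken to be an eigenvector when $T$ is self-adjoint. Apply Lemma \ref{lem:wedge} with $v=Au$. Then $A(x^+-x^-)=D^+x^--D^-x^+$, so we may define $b$ by
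\[
2b=(A+D^-)x^+=(A+D^+)x^- .
\]
The sequence $x^+,x^-,x^+,\dots$ satisfies \eqref{eq:newton}, and it does not converge because $u\ne0$. Thus (i) fails.

If in addition $\|A^{-1}\|<1$, the operators $A+D^\pm$ are invertible. Since $\p_CR=\{D^\pm\}$ near $x^\pm$, every $x^0$ close to $x^+$ leads to $x^1=x^-$, $x^2=x^+$, and so on.
\end{proof}

Restricting attention to symmetric cones does not improve \eqref{eq:onestep}. To see this, let $0<\sigma<1$ and choose unit vectors $u,v$ with $Sv=\sigma u$. The vectors $v+u$ and $v-u$ are orthogonal, so they lie on edges of an orthant $\K$, that is, a cone generated by an orthonormal basis. Then $R(u)=v$, and some $D_0\in\p_CR(0)$ satisfies $D_0u=-v$. For $c=(1+\sigma)u$ and $x^0=0$ we get $\overline x=u$ and $x^1=\frac{1+\sigma}{1-\sigma}u$, which gives equality in \eqref{eq:onestep}. Hence the error can grow whenever $\sigma>1/3$. The trapezoid inequality links two consecutive steps and prevents this growth from persisting.

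\begin{theorem}[Global convergence for symmetric cones]\label{thm:sym}
Let $\K$ be a symmetric cone and let $\sigma<\sqrt2-1$. For equation \eqref{eq:main}, this means $\|(2T+\Id)^{-1}\|<\sqrt2-1$. Then, for every $x^0\in\X$, the semi-smooth Newton sequence is well defined and satisfies
\begin{equation}\label{eq:rate}
\|x^k-\overline x\|\le13\,\theta^k\|x^0-\overline x\|,\quad k\ge1,\qquad\text{where}\quad\theta=\sqrt{\frac{(1+\sqrt2)\,\sigma}{\sqrt2-\sigma}}<1
\end{equation}
and $\overline x$ is the unique solution. In addition, the convergence is Q-quadratic.
\end{theorem}

\begin{proof}
Proposition \ref{prop:basic} provides $\overline x$ and shows that the sequence is well defined. Let $\delta^k=R(x^{k+1})-R(x^k)$ for $k\in\N$. For $k\ge1$, define
\[
r^k=\delta^{k-1}-g^{k-1},\qquad w^k=r^k+g^k,\qquad\Phi_k=\ip{w^k}{r^k}.
\]
Relation \eqref{eq:step} with index $k-1$ says that
\begin{equation}\label{eq:res}
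x^k+S\big(R(x^k)-r^k\big)=c .
\end{equation}
Subtracting this from \eqref{eq:step}, we find
\begin{equation}\label{eq:dw}
d^k=-Sw^k,\qquad\text{and so}\qquad\|g^k\|\le\|d^k\|\le\sigma\|w^k\| .
\end{equation}
Since $\Phi_k=\|w^k\|^2-\ip{w^k}{g^k}$, it follows that
\begin{equation}\label{eq:equiv}
(1-\sigma)\|w^k\|^2\le\Phi_k\le(1+\sigma)\|w^k\|^2 .
\end{equation}

We claim that $\Phi_{k+1}\le\theta^2\Phi_k$ for $k\ge1$. By definition $w^{k+1}=\delta^k-D_kd^k+D_{k+1}d^{k+1}$, so
\[
w^{k+1}+\delta^k=\big[2\delta^k-(D_k+D_{k+1})d^k\big]+D_{k+1}(d^k+d^{k+1}).
\]
By Theorem \ref{thm:trap}, the bracket has norm at most $2\|d^k\|$. Also $d^k+d^{k+1}=-S(w^k+w^{k+1})$ by \eqref{eq:dw}. Hence
\begin{equation}\label{eq:two}
\|w^{k+1}+\delta^k\|\le2\sigma\|w^k\|+\sigma\|w^k+w^{k+1}\| .
\end{equation}
Put $N=\|w^k\|^2+\|w^{k+1}\|^2$. Using \eqref{eq:two} and \eqref{eq:dw},
\begin{align*}
\Phi_{k+1}-\Phi_k&=\ip{w^{k+1}}{\delta^k-g^k}-\ip{w^k}{w^k-g^k}\\
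&=-N+\ip{w^{k+1}}{w^{k+1}+\delta^k}+\ip{g^k}{w^k-w^{k+1}}\\
&\le-N+\sigma\Big(2\|w^k\|\|w^{k+1}\|+\|w^{k+1}\|\|w^k+w^{k+1}\|+\|w^k\|\|w^k-w^{k+1}\|\Big).
\end{align*}
The first term in parentheses is at most $N$. By the Cauchy--Schwarz inequality in $\R^2$ and the parallelogram law, the other two add up to at most $\sqrt N\sqrt{2N}$. With $\varepsilon=1-(1+\sqrt2)\sigma>0$, we obtain from \eqref{eq:equiv} that
\[
\Phi_{k+1}-\Phi_k\le-\varepsilon N\le-\frac{\varepsilon}{1+\sigma}(\Phi_k+\Phi_{k+1}).
\]
This proves the claim, because $(1+\sigma-\varepsilon)/(1+\sigma+\varepsilon)=\theta^2$. It also shows that $\theta<1$.

It remains to pass from $\Phi_k$ to the error. Let $\lambda=\frac{1+\sigma}{1-\sigma}<1+\sqrt2$. The claim and \eqref{eq:equiv} give
\[
\|w^k\|\le\sqrt\lambda\,\theta^{k-1}\|w^1\|,\qquad k\ge1 .
\]
By \eqref{eq:res} we have $e^k=S(r^k-a^k)$, and by \eqref{eq:dw} we have $(1-\sigma)\|w^k\|\le\|r^k\|\le(1+\sigma)\|w^k\|$. Moreover, $\|r^1\|\le2\|d^0\|$, and \eqref{eq:onestep} gives $\|d^0\|\le\lambda\|e^0\|$. Therefore
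\[
\|e^k\|\le\frac{\sigma}{1-\sigma}\|r^k\|\le\sigma\lambda\|w^k\|,\qquad\|w^1\|\le\frac{2\lambda}{1-\sigma}\|e^0\|,
\]
and consequently
\[
\|e^k\|\le\frac{2\sigma}{1-\sigma}\,\lambda^{5/2}\,\theta^{k-1}\|e^0\| .
\]
Clearing denominators shows that $\frac{2\sigma}{1-\sigma}\le\sqrt2\,\theta^2$ for $0\le\sigma\le\sqrt2-1$. Since $\theta^2\le\theta$ and $\sqrt2\,(1+\sqrt2)^{5/2}<13$, we arrive at \eqref{eq:rate}.

Finally, \eqref{eq:error} can be written as $(\Id+SD_k)e^{k+1}=-S(a^k-D_ke^k)$. As $e^k\to0$, Theorem \ref{thm:ss} yields $\|e^{k+1}\|=O(\|e^k\|^2)$.
\end{proof}

For comparison with \cite{ABH}, we restate these results in terms of $\|T^{-1}\|$.

\begin{corollary}\label{cor:T}
Let $T$ be invertible. Equation \eqref{eq:main} has a unique solution, and iteration \eqref{eq:newton} is well defined and converges to it from every starting point, in each of the following cases:
\begin{itemize}
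\item[{\bf(i)}] $\K$ is arbitrary, and either $\|T^{-1}\|\le1/2$, or $T$ is positive definite and $\|T^{-1}\|\le1$.
\item[{\bf(ii)}] $\K$ is symmetric, and either $\|T^{-1}\|<2-\sqrt2$, or $T$ is positive definite and $\|T^{-1}\|<\sqrt2$.
\end{itemize}
Neither constant in {\rm(i)} can be increased, even for $\X=\R^2$.
\end{corollary}

\begin{proof}
Let $\tau=\|T^{-1}\|$. Since $\|Au\|\ge(2/\tau-1)\|u\|$, we have $\sigma\le\tau/(2-\tau)$ when $\tau<2$. If $T$ is positive definite, then $\sigma=\tau/(2+\tau)$. Now apply Theorems \ref{thm:third} and \ref{thm:sym}. For the last statement, apply Theorem \ref{thm:iff} to $T=-t\Id$ with $1<t<2$, and to $T=t\Id$ with $0<t<1$.
\end{proof}

Inserting these two bounds for $\sigma$ into \eqref{eq:onestep} recovers the factors $\tau/(1-\tau)$ and $\tau$ of \cite{ABH}. The condition on $\sigma$ also covers further operators. For instance, $T=\operatorname{diag}(-3,\frac32)$ has $\sigma=\frac14$ but satisfies neither hypothesis of \cite{ABH}.

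\section{Application to quadratic conic programming}\label{sec:qp}

For self-adjoint $Q$, the KKT conditions of \eqref{eq:qp} are
\begin{equation}\label{eq:kkt}
p\in\K,\qquad Qp+q\in\K^*,\qquad\ip{Qp+q}{p}=0 .
\end{equation}
We consider this system for an arbitrary linear operator $Q$. It is unchanged when $Q$ and $q$ are multiplied by $\gamma>0$, a freedom already used in \cite{BFNP} for the Lorentz cone. The associated projection equation is
\begin{equation}\label{eq:qeq}
(\gamma Q-\Id)P_\K(x)+x=-\gamma q .
\end{equation}
By \cite[Theorem 4.1]{ABH}, if $x$ solves \eqref{eq:qeq} then $P_\K(x)$ solves \eqref{eq:kkt}, and if $p$ solves \eqref{eq:kkt} then $p-\gamma(Qp+q)$ solves \eqref{eq:qeq}. The semi-smooth Newton iteration for \eqref{eq:qeq} is
\begin{equation}\label{eq:qnewton}
\big((\gamma Q-\Id)V_k+\Id\big)x^{k+1}=-\gamma q,\qquad V_k\in\p_CP_\K(x^k).
\end{equation}
When $\gamma Q+\Id$ is invertible, \eqref{eq:qeq} and \eqref{eq:qnewton} are \eqref{eq:normal} and \eqref{eq:newtonS} with
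\[
S=(\gamma Q+\Id)^{-1}(\gamma Q-\Id),\qquad c=-2\gamma(\gamma Q+\Id)^{-1}q .
\]

\begin{theorem}\label{thm:qp}
Suppose that $\|Q-\frac{L+\ell}2\Id\|\le\frac{L-\ell}2$ for some $0<\ell\le L$, and put $\kappa=L/\ell$ and $\gamma=1/\sqrt{\ell L}$. Then \eqref{eq:qeq} has a unique solution $\overline x$, and \eqref{eq:qnewton} is well defined. It converges to $\overline x$ from every starting point if either
\begin{itemize}
\item[{\bf(i)}] $\kappa\le4$, or
\item[{\bf(ii)}] $\K$ is symmetric and $\kappa<3+2\sqrt2\approx5.83$. In this case \eqref{eq:rate} holds and the convergence is Q-quadratic.
\end{itemize}
\end{theorem}

\begin{proof}
The hypothesis says that $\|Qu\|^2+\ell L\|u\|^2\le(L+\ell)\ip{Qu}{u}$ for all $u$. With $N=\|\gamma Qu\|^2+\|u\|^2$ and $\nu=2\sqrt\kappa/(\kappa+1)$, this is $2\ip{\gamma Qu}{u}\ge\nu N$. Hence
\[
\|(\gamma Q-\Id)u\|^2\le(1-\nu)N,\qquad\|(\gamma Q+\Id)u\|^2\ge(1+\nu)N .
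\]
So $\gamma Q+\Id$ is invertible. It commutes with $\gamma Q-\Id$, and therefore
\[
\sigma\le\sqrt{\frac{1-\nu}{1+\nu}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<1 .
\]
This bound is at most $1/3$ in case (i), and less than $\sqrt2-1$ in case (ii). Proposition \ref{prop:basic} and Theorems \ref{thm:third} and \ref{thm:sym} complete the proof.
\end{proof}

For positive definite $Q$, one may take $\ell$ and $L$ to be the extreme eigenvalues, so that $\kappa$ is the condition number. Item (i) is then the best possible.

\begin{proposition}\label{prop:qp}
Let $\dim\X\ge2$, let $Q$ be positive definite and let $\gamma>0$. Iteration \eqref{eq:qnewton} converges for all $\K$, $q$ and $x^0$ if and only if all eigenvalues of $\gamma Q$ lie in $[\frac12,2]$. Such a $\gamma$ exists if and only if the condition number of $Q$ is at most $4$.
\end{proposition}

\begin{proof}
The operator $S$ is self-adjoint, with eigenvalues $(t-1)/(t+1)$ for $t$ in the spectrum of $\gamma Q$. The condition on the eigenvalues is thus equivalent to $\sigma\le1/3$, and it suffices by Theorem \ref{thm:third}. If it fails, take an eigenvector $v$ of $S$ with $\|v\|<3\|Sv\|$ and apply Lemma \ref{lem:wedge} with $u=Sv$. Then $(\Id+SD^-)x^+=(\Id+SD^+)x^-$. Choose $q$ so that $c$ equals this vector. The iteration started at $x^+$ then alternates between $x^+$ and $x^-$. The last statement is immediate.
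\end{proof}

In particular, the method can cycle for $Q=\frac25\Id$ and $\gamma=1$. Theorem 4.3 in the first arXiv version of \cite{ABH} asserts convergence when $Q$ is positive definite, $Q-\Id$ is invertible and $\|Q-\Id\|<1$, so it needs a further hypothesis. Positive definiteness of $Q-\Id$, as assumed in \cite[Theorem 5]{BFNP}, is enough.

Theorem \ref{thm:qp} also applies to \eqref{eq:main} when $T$ is invertible. That equation is equivalent to \eqref{eq:qeq} with $\gamma=1$, $Q=\Id+T^{-1}$ and $q=-T^{-1}b$. If $\overline x$ solves \eqref{eq:qeq} for any $\gamma>0$, then $T^{-1}(b-P_\K(\overline x))$ solves \eqref{eq:main}. With $\tau=\|T^{-1}\|$, we may take $(\ell,L)=(1-\tau,1+\tau)$ if $\tau<1$, and $(\ell,L)=(1,1+\tau)$ if $T$ is positive definite. These choices give the last two rows of Table \ref{tab}.

\section{Concluding remarks}\label{sec:end}

In dimension at least four, we have identified all operators $T$ for which the semi-smooth Newton method is globally convergent on every cone. We have also shown that symmetric cones allow a strictly larger set of operators, with no change to the iteration.

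We do not claim that the constant $\sqrt2-1$ is optimal. It cannot be replaced by a number larger than $1/2$, because of the following example from \cite{GBRS}. Let $\K=\R^n_+$, $c=(1,\dots,1)$ and $(Sx)_i=-\sigma x_{i-1}$, with indices modulo $n$. Suppose that $\frac12<\sigma\le\frac23$ and $\sigma^n<2\sigma-1$. If the last entry of $x^k$ is negative and the others are positive, then
\[
x^{k+1}_1=\frac{1-2\sigma+\sigma^n}{(1-\sigma)(1+\sigma^n)}\in(-1,0),\qquad x^{k+1}_i=1+\sigma x^{k+1}_{i-1}>0\quad(2\le i\le n).
\]
By cyclic symmetry, the negative entry advances one position at each step, and the method cycles. The exact threshold for the semidefinite cone is left open.

\end{document}
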